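# The Cost of Asynchrony in Block Projection Algorithms with a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous projection algorithms for a consistent linear system converge exponentially if every block is used in every window of $l$ steps. This paper studies how the worst-case number of windows needed to halve the error grows with $l$, when the number $K$ of blocks and the conditioning are fixed and the dimension is arbitrary. The classical estimate is $O(l)$. For $K\ge5$ and large $l$, we show that the growth is a genuine power of $l$. The exponent is at most $1-2/(K-2)$, at least a positive absolute constant, and at least $1-O(\log K/K)$. These results follow from two-sided bounds on how far a product of $L$ projections onto $K$ subspaces can move a vector relative to its loss of norm. In particular, three projections can turn a unit vector through almost a right angle, with loss $\varepsilon$, in polynomially many steps in $1/\varepsilon$. For distributed block Kaczmarz with undelayed pairwise exchanges, a polynomial slowdown occurs on a star with four links. With full local projections and at most three links, there is none.

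## 1. Introduction

A large linear system $Ax=b$ is often solved by dividing its rows among agents, each of which projects an estimate onto the solutions of its own equations. Mou, Liu and Morse [2] proved exponential convergence of such a scheme on time-varying graphs. Asynchronous updates were treated in [3] and random networks in [4]. Yin and Wang [1] combined random sub-blocks with event-triggered communication. Their proof shows that the error contracts over a sufficiently long window in which communication and block selection cover the whole system. The contraction factor is a maximum over finitely many matrix products and is not estimated.

Communicating less often lengthens the windows, so one wants to know how much progress a long window guarantees. For plain averaging with doubly stochastic weights, the guarantee does not depend on the length $l$ of the window [5]. For projections, the standard argument for intermittent control (see [6]) gives a relative decrease of order $\gamma^2/l$, where $\gamma$ measures the conditioning. The order of the updates thus appears to cost a factor $l$ in the number of windows, in addition to the time that each window takes. Two questions arise when the number of blocks is fixed and the number of unknowns is large. Can this factor be improved? Does a polynomial loss occur at all?

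Both are quantitative forms of the problem of Amemiya and Ando [7] on products of finitely many orthogonal projections. For two subspaces, the squared displacement of a vector is at most the loss in its squared norm [8]. For more subspaces, this holds up to a constant depending on their number and on the dimension [9]. Sakai [10] proved norm convergence in Hilbert space when the windows are bounded. Paszkiewicz [11] constructed a divergent product of five projections, and Kopecká and Müller [12] one of three; see also [13]. Kopecká [14] showed that positive $\gamma$ excludes divergence for four subspaces but not for five. These constructions give each of many small rotations its own, much longer, time scale. To our knowledge, neither a polynomial lower bound nor a sublinear power upper bound in the length of the product has been published.

Our contributions are as follows.

Firstly, for every product of $L$ projections onto $K\ge2$ subspaces, we bound the ratio of squared displacement to loss by $196L^{1-2/K}$.

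Secondly, for large $L$ we construct products with ratio at least $L^{1-O(\log K/K)}$, and products of three projections with ratio at least $L^c$ for an absolute $c>0$. The distance of the optimal exponent from $1$ is thereby determined up to a factor $O(\log K)$. This recursive construction is the main part of the paper.

Thirdly, we transfer both bounds to block Kaczmarz for consistent systems. For the algorithm of [1], we obtain a polynomial slowdown with five agents, bidirectional links and no delays.

All spaces are real, and are finite-dimensional unless stated otherwise. For a subspace $V_a$, we write $P_a$ for the orthogonal projection onto it and $Q_a=I-P_a$. A *reflection* is a map $I-2Q$, where $Q$ is an orthogonal projection of any rank. Logarithms are to base $2$, and constants in $O(\cdot)$ are absolute.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

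## 2. Algorithm

### 2.1. The Sequential Case

Let $Ax=b$ be consistent, with $n$ unknowns, $A\ne0$, and row blocks $(A_a,b_a)$, $a=1,\dots,K$. Given an order $w_1,w_2,\dots$, the block Kaczmarz iteration is
$$
x_k=x_{k-1}+A_{w_k}^\dagger\,(b_{w_k}-A_{w_k}x_{k-1}). \tag{1}
$$
Let $x^*$ be the solution nearest to $x_0$, and let $V_a=\ker A_a$. The errors $y_k=x_k-x^*$ lie in $\mathrm{Row}(A)$ and satisfy $y_k=P_{w_k}y_{k-1}$. We measure the conditioning by
$$
\gamma=\inf\Big\{\max_a\|Q_av\| : v\in\mathrm{Row}(A),\ \|v\|=1\Big\}. \tag{2}
$$

### 2.2. The Networked Case

Let $N$ agents be joined by a connected undirected graph with $M$ links. Agent $i$ holds $m_i$ rows $(A_i,b_i)$ and an estimate $x_i$.

At each tick at most one link is active. Its two endpoints set $v_i$ to the average of their estimates, and every other agent sets $v_i=x_i$. Each agent then draws a sub-block $(\hat A_i,\hat b_i)$ of $r_i\ge1$ of its rows, uniformly and independently, and updates
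$$
x_i\leftarrow v_i+\hat A_i^\dagger(\hat b_i-\hat A_iv_i). \tag{3}
$$
This is the update of [1] with a common clock, pairwise exchanges and zero delay.

Here $\gamma$ refers to the blocks $A_1,\dots,A_N$. The stacked error $\mathbf y_k$ is measured from the point $(x,\dots,x)$ with $Ax=b$ that is nearest to the initial state.

## 3. Main Results

### 3.1. Products of Projections

An *orbit* of length $L$ is a sequence $y_k=P_{w_k}y_{k-1}$, $k=1,\dots,L$. Its *loss* is
$$
\mathcal E=\|y_0\|^2-\|y_L\|^2=\sum_k\|y_k-y_{k-1}\|^2 .
$$
Let $Z_K(L)$ be the least constant such that
$$
\|y_L-y_0\|^2\le Z_K(L)\,\mathcal E
$$
for all orbits of length at most $L$ on $K$ closed subspaces of any Hilbert space. The Cauchy–Schwarz inequality gives $Z_K(L)\le L$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold, with*
$$
\alpha_K=\max\{c,\ 1-C\log K/K\}.
$$

*(i) For all $K\ge2$ and $L\ge1$, $\ Z_K(L)\le196\,L^{1-2/K}$.*

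*(ii) For every $K\ge3$ and all sufficiently large $L$, depending on $K$, $\ Z_K(L)\ge L^{\alpha_K}$.*

### 3.2. Convergence Results

A *window* is a run of consecutive steps of (1) that uses every block, or a run of consecutive ticks of (3) that activates every link. Put
$$
\omega_K=0\quad(K\le4),\qquad \omega_K=1-\frac2{K-2}\quad(K\ge5).
$$

**Theorem 2.** *(i) Every window of $l$ steps of (1) divides the squared error by at least*
$$
1+\frac{\gamma^2}{196\,l^{\omega_K}} .
$$

*(ii) Let $K\ge5$ and $0<\gamma_0\le1/4$, and let $l$ be sufficiently large in terms of $K$. There are a consistent system with $K$ blocks, $n\le l$ and $\gamma\ge\gamma_0$, an $l$-periodic order using every block, and an initial error $y_0\ne0$ such that*
$$
\|y_{jl}\|\ge\big(1-96\,\gamma_0^2\,l^{-\alpha_{K-2}}\big)^j\,\|y_0\|\qquad\text{for all }j\ge0 .
$$

For $K\ge5$ and large $l$, the worst-case number of windows needed to halve the error therefore lies between constant multiples of $\gamma_0^{-2}l^{\alpha_{K-2}}$ and $\gamma_0^{-2}l^{1-2/(K-2)}$. The case $K\le4$ of part (i) is a quantitative version of the result in [14].

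The classical condition for windows of growing lengths $l_j$ is the quasi-cyclic condition $\sum_j1/l_j=\infty$ [15]. The next result shows that its exponent can be improved for each fixed $K$, but not uniformly in $K$.

**Corollary 1.** *Consider orbits on $K$ closed subspaces of a Hilbert space with trivial intersection and $\gamma>0$. Suppose that the order consists of successive windows of lengths $l_j$.*

*(i) If $\sum_jl_j^{-\omega_K}=\infty$, then $\|y_k\|\to0$.*

*(ii) For every $\eta>0$ there is an infinite-dimensional example, with $K$ depending on $\eta$, in which $\gamma\ge1/\sqrt2$, $l_j=O(j^{1+\eta})$ as $j\to\infty$, and $\|y_k\|\not\to0$.*

The last theorem concerns networks.

**Theorem 3.** *(i) If $r_i=m_i$ for all $i$, every window of $l$ ticks of (3) divides the squared error by at least*
$$
1+\frac{\gamma^2}{1764\,N^3\,(2l)^{\omega_{M+1}}}.
$$
*For $M\le3$ this does not depend on $l$.*

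*(ii) There is an absolute $c'>0$ with the following property. For every sufficiently large $l$, there are a consistent system on a star with four links, with $n\le l$ and $\gamma\ge1/\sqrt2$, and an $l$-periodic schedule activating every link, such that for any sub-block sizes $r_i$ some initial error $\mathbf y_0\neq0$ satisfies*
$$
\mathbb E\|\mathbf y_{jl}\|\ge(1-l^{-c'})^j\,\|\mathbf y_0\|\qquad\text{for all }j\ge0 .
$$

On the schedule in part (ii), plain averaging contracts the disagreement by a fixed factor in every period [5]. The slowdown comes from the interaction between the projections and the order of the exchanges.

## 4. Conclusion

With at least five blocks, fixed conditioning and unrestricted dimension, the order of the updates costs a positive power of the window length in the worst case. That power is less than one for every fixed number of blocks and tends to one as this number grows. A polynomial cost also occurs in the randomized distributed algorithm with five agents.

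Several questions remain. The exponents in Theorem 1 do not match exactly: their distances from $1$ differ by a factor of order $\log K$, and for three subspaces we only place the exponent in $[c,1/3]$. The lower bounds use specially designed schedules and say nothing about typical ones. Inconsistent systems are not treated, and the network upper bound does not cover delays or one-way links.

## Appendix: Proof of Theorems

The upper bounds follow from an induction on the number of subspaces. The lower bounds have four components.

(1) **Flexible paths.** We replace orbits by paths of reflections, which can be substituted into one another exactly. We also allow side constraints, called guards.

(2) **Amplification.** We alternate substitution with a multiplexing operation. Nesting $s$ copies of a path with $K$ reflections then requires only $O(s\log K)$ reflections. The main overhead is paid once for all $s$ copies.

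(3) **Recursion.** Amplification produces arbitrarily long efficient paths with a fixed number of reflections. The recursion starts from the angle folding of Ben-Tal and Nemirovski [16].

(4) **Three subspaces.** We simulate a fixed number of projections by three, with polynomial overhead. Nearly parallel subspaces and separated time scales were used for such simulations in [11–13].

### A.1. Upper Bounds

*Proof of Theorem 1(i).* Delete the steps that repeat the previous index, since they do not move the vector. Let $L$ be the remaining length. Cut the orbit greedily into $r$ maximal consecutive segments, each using at most $K-1$ subspaces. Let segment $i$ have length $\ell_i$, loss $\mathcal E_i$ and diameter $D_i$, counting its starting point. Put
$$
\beta=1-\frac2{K-1},\qquad Y=196\,r^{1-\beta}L^\beta .
$$
For $K\ge3$, induction gives $D_i^2\le196\,\ell_i^\beta\mathcal E_i$, and concavity gives $\sum_i\ell_i^\beta\le r^{1-\beta}L^\beta$. For $K=2$ both inequalities hold because $\ell_i=1$ and $r=L$. By Cauchy–Schwarz,
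$$
\|y_L-y_0\|\le\sum_iD_i\le\sqrt{Y\mathcal E}. \tag{4}
$$
This settles the case $r=1$.

If $r\ge2$, there are at least $r/3$ disjoint pairs of consecutive segments. One pair has $D_i+D_{i+1}\le\eta:=3\sqrt{Y\mathcal E}/r$. By maximality this pair uses all $K$ subspaces, so its junction point $z$ is within $\eta$ of each of them. Step $k$ is orthogonal to $V_{w_k}$, and hence
$$
\sum_k|\langle y_k-y_{k-1},z\rangle|\le\eta\sqrt{L\mathcal E}.
$$
Apply the identity $\|y-z\|^2=\|y\|^2-\|z\|^2-2\langle y-z,z\rangle$ to $y_0$ and $y_L$. Since $\|y_L\|\le\|z\|\le\|y_0\|$, we obtain
$$
\|y_0-z\|^2+\|y_L-z\|^2\le\mathcal E+2\eta\sqrt{L\mathcal E}.
$$
As $Y\ge r$ and $L\ge r$, it follows that
$$
\|y_L-y_0\|^2\le\frac{14\sqrt{YL}}r\,\mathcal E. \tag{5}
$$
A weighted geometric mean of the coefficients in (4) and (5) completes the proof:
$$
Y^{1-2/K}\big(14\sqrt{YL}/r\big)^{2/K}=196\,L^{1-2/K}.\qquad\square
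$$

*Proof of Theorem 2(i) and Corollary 1(i).* The case $K=1$ is trivial. Otherwise let the window have loss $\mathcal E$, and choose a shortest subwindow $w_i,\dots,w_j$ using every block. The indices $w_i$ and $w_j$ each occur only once in it, so the steps strictly between them use $K-2$ subspaces.

By Theorem 1(i), all of $y_i,\dots,y_{j-1}$ lie within $(196\,l^{\omega_K}\mathcal E)^{1/2}$ of $y_{j-1}$. So does $y_j$, because $\|y_j-y_{j-1}\|^2\le\mathcal E$. Every $V_a$ contains one of these points. By (2), the error $y$ at the end of the window satisfies
$$
\gamma^2\|y\|^2\le\gamma^2\|y_{j-1}\|^2\le196\,l^{\omega_K}\mathcal E .
$$
The squared error at the start is $\|y\|^2+\mathcal E$, which proves Theorem 2(i). The argument is valid in any Hilbert space, and multiplying the factors proves Corollary 1(i). $\square$

*Proof of Theorem 3(i).* Averaging over a link $\{i,j\}$ is the orthogonal projection onto $\{\mathbf v:v_i=v_j\}$. The local updates act on the error as the single projection $\mathbf P=\mathrm{diag}(P_1,\dots,P_N)$. A window is thus a product of at most $2l$ projections onto $M+1$ subspaces.

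Suppose $\mathbf v$ is within $\eta$ of all these subspaces. Then $\|v_i-v_1\|\le\sqrt2(N-1)\eta$, so $\|Q_iv_1\|\le\sqrt2N\eta$ for all $i$. Hence $v_1$ is within $\sqrt2N\eta/\gamma$ of $\ker A$, and $\mathbf v$ is within $3N^{3/2}\eta/\gamma$ of the intersection of the $M+1$ subspaces. Apply Theorem 2(i) with $\gamma/(3N^{3/2})$ in place of $\gamma$. $\square$

### A.2. Turns, Reversals and Guarded Paths

A *turn of cost $\varepsilon$* is an orbit with $\|y_0\|=1$, loss at most $\varepsilon$, and $\langle y_0,y_L\rangle\le\sqrt\varepsilon$. Each step has length at most $\sqrt\varepsilon$. If $\varepsilon<1$, we may therefore stop the orbit early so that $0\le\langle y_0,y_L\rangle\le\sqrt\varepsilon$. We then call the turn *trimmed*.

A *reversal* is a sequence of unit vectors $X_0,\dots,X_R$ with $X_R=-X_0$ and $X_t=(I-2Q_{a_t})X_{t-1}$. Its *cost* is
$$
\varepsilon=\tfrac14\sum_t\|X_t-X_{t-1}\|^2 .
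$$
Note that $X_t-X_{t-1}=2Q_{a_t}X_t$, and that $\varepsilon\ge1/R$ by Cauchy–Schwarz. The *number of reflections* always means the number of distinct ones.

**Lemma 1 (Shadowing).** *Suppose $z_k-z_{k-1}\perp V_{w_k}$ for $k=1,\dots,L$, and put*
$$
\chi=\sum_k\big(\|Q_{w_k}z_{k-1}\|^2+\|Q_{w_k}z_k\|^2\big).
$$
*The orbit with the same indices and $y_0=z_0$ has loss at most $2\chi$, and $\|y_L-z_L\|^2\le\chi$. In particular, a reversal of cost $\varepsilon$ yields a turn of cost $4\varepsilon$ and the same length, with one subspace per reflection.*

*Proof.* Put $h_k=y_k-z_k$. Then $h_k=P_{w_k}h_{k-1}-Q_{w_k}z_k$. Taking squared norms and summing gives
$$
\|h_L\|^2+\sum_k\|Q_{w_k}h_{k-1}\|^2=\sum_k\|Q_{w_k}z_k\|^2 .
$$
The loss equals $\sum_k\|Q_{w_k}(h_{k-1}+z_{k-1})\|^2$, which is therefore at most $2\chi$. For a reversal, $\chi=2\varepsilon$. $\square$

The converse uses the standard unitary dilation, arranged so that stored vectors are seldom moved.

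**Lemma 2 (Dilation).** *Let $s\ge1$ be an integer. A turn on $K$ subspaces, of length at most $L$ and cost $\varepsilon$, yields a reversal with at most $2K+4s+1$ reflections, length $O(sL)$ and cost $O(sL^{1/s}\varepsilon)$.*

*Proof.* If $\varepsilon\ge1$, use the reflection $-I$. Otherwise take a trimmed turn in a space $H$, starting at $e$. Put $d=\lfloor L^{1/s}\rfloor+1$. For each element of $\mathbb Z_d^s$, adjoin a copy of $H$, called a cell. All cells are initially zero.

Replace $P_a$ by the reflection that exchanges the $V_a^\perp$-components of $H$ and of cell $0$. When this cell is empty, the reflection acts on $H$ as $P_a$ and deposits the removed vector in the cell.

Let $\Omega_j$ consist of the cells whose coordinates after the $j$-th vanish. Let $\Theta_j$ add $1$ to the $j$-th coordinate on $\Omega_j$ and fix everything else. It is a product of two reflections, induced by $t\mapsto-t$ and $t\mapsto1-t$. Between steps $k$ and $k+1$, apply $\Theta_j$ for the least $j$ with $d^j\nmid k$.

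For each $j$, divide time into successive runs of $d^j$ steps. We claim that $\Omega_j$ is empty at the start of every such run. This holds for $j=s$, since $d^s>L$. A run of $d^j$ steps consists of $d$ subruns, each touching only cells in $\Omega_{j-1}$, separated by $d-1$ applications of $\Theta_j$. Each application brings an unused translate of $\Omega_{j-1}$ into place. The claim follows by downward induction.

In particular, cell $0$ is empty before each step. A deposit is moved by $\Theta_j$ only during the run of $d^j$ steps in which it was made, so it is moved by at most $sd$ shifts. The squared norms of the deposits sum to at most $\varepsilon$. We have thus reached a unit vector $X$ with $0\le\langle X,e\rangle\le\sqrt\varepsilon$, using $K+2s$ reflections, at cost $O(sd\varepsilon)$.

Now apply $U=I-2ee^T$, at cost at most $\varepsilon$. Then traverse the $U$-image of the preceding path backwards, using the conjugated reflections. It ends at $Ue=-e$. $\square$

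A *guarded path* in $H$ consists of the following data:

- points $x_0,\dots,x_L$ with $\|x_0\|=1$ and $\langle x_0,x_L\rangle\le0$;
- linear maps $B_1,\dots,B_q$ (*ports*) and $G_1,\dots,G_g$ (*guards*) on $H$, all of norm at most a given bound $\Gamma\ge1$;
- for each step $k$, a port index $\pi_k$ and a set $S_k$ of guard indices.

By isometric embedding, we may take all these maps to have a common codomain $E$. With $u_k=B_{\pi_k}x_k$, we require
$$
B_{\pi_k}x_{k-1}=-u_k,\qquad G_ix_{k-1}=G_ix_k=0\quad(i\in S_k), \tag{6}
$$
and, for all $v\in H$,
$$
\big|\langle x_k-x_{k-1},v\rangle-2\langle u_k,B_{\pi_k}v\rangle\big|\le\|u_k\|\sum_{i\in S_k}\|G_iv\| . \tag{7}
$$
Taking $v=x_k-x_{k-1}$ shows that $\|x_k-x_{k-1}\|=2\|u_k\|$. The *active cost* and the *total cost* are
$$
\kappa_{\rm act}=\sum_{k=1}^L\|u_k\|^2\ \le\ \kappa=\sum_{k=0}^L\sum_{\pi=1}^q\|B_\pi x_k\|^2 .
$$

**Lemma 3.** *A guarded path yields a turn on $q+g+1$ subspaces, of length at most $2(g+1)L$ and cost $O((g+1)^3\Gamma^2\kappa)$.*

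*Proof.* By (7) and the Hahn–Banach theorem,
$$
x_k-x_{k-1}=2B_{\pi_k}^Tu_k+\sum_{i\in S_k}G_i^Tf_i,\qquad\|f_i\|\le\|u_k\| .
$$
So step $k$ is a sum of at most $g+1$ terms $T^Tf$, where $T$ is a port or guard divided by $\Gamma$. These satisfy $\|f\|\le2\Gamma\|u_k\|$ and $\|Tx_{k-1}\|\le\|u_k\|$. Add the terms one at a time. Every intermediate point $x$ has $\|Tx\|=O((g+1)\Gamma\|u_k\|)$ for each of these maps $T$.

In $H\oplus E$, take the subspace $H\oplus0$ and the graphs of the $q+g$ maps $T$. Realize each addition by the two moves
$$
(x,0)\to(x+T^Tf,\,-f)\to(x+T^Tf,\,0).
$$
The first is orthogonal to the graph of $T$, and the second to $H\oplus0$. Together they contribute $O(\|f\|^2+\|Tx\|^2)$ to $\chi$. Sum over all additions and apply Lemma 1. $\square$

**Lemma 4 (Folding).** *For every integer $h\ge1$ there is a reversal with $O(h)$ reflections, length $O(h^22^h)$ and cost $O(h^52^{-h})$.*

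*Proof.* Give $(\mathbb R^2)^{h+1}$ the squared norm $\frac12\|v_0\|^2+\frac1{2h}\sum_{j=1}^h\|v_j\|^2$. Write $\zeta(\varphi)=(\cos\varphi,\sin\varphi)$. For $\varphi_0\in[0,\pi]$, define
$$
\varphi_j=\min\{\varphi_{j-1},\ 2^{1-j}\pi-\varphi_{j-1}\}\in[0,2^{-j}\pi].
$$
For $0\le k\le2^h$, let $x_k=(\zeta(\varphi_0),\dots,\zeta(\varphi_h))$ at $\varphi_0=k2^{-h}\pi$. The first and last points are orthonormal.

As $\varphi_0$ crosses the $k$-th arc, each $\varphi_j$ moves between consecutive multiples of $2^{-h}\pi$. Hence $\zeta(\varphi_j)=O_j\zeta(\varphi_{j-1})$ throughout that arc, where $O_j$ is either the identity or the reflection in the line of angle $2^{-j}\pi$.

Take the $2h$ guards $2(v_j-O_jv_{j-1})$, one for each $j$ and each possible $O_j$. At step $k$ use those belonging to the $k$-th arc. Take the single port $Bv=\langle v_h,\nu\rangle$, where $\nu$ is the unit vector along $\zeta(2^{-h}\pi)-\zeta(0)$. Then (6) holds, with $|u_k|=\sin(2^{-h-1}\pi)$.

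The $j$-th component of $x_k-x_{k-1}$ is $2u_k(O_h\cdots O_{j+1})^T\nu$. Its inner product with $v_j$ differs from $2u_kBv$ by at most $2|u_k|\sum_i\|v_i-O_iv_{i-1}\|$. The weights in the norm sum to one, so (7) follows.

This guarded path has length $2^h$, $\Gamma=O(\sqrt h)$ and $\kappa=O(2^{-h})$. Apply Lemma 3, and then Lemma 2 with $s=h$. $\square$

### A.3. Amplification

In the next two lemmas, the given guarded path has parameters $q,g,\Gamma,L,\kappa_{\rm act},\kappa$.

**Lemma 5 (Substitution).** *A guarded path and a reversal with $K$ reflections, length $R$ and cost $\varepsilon$ yield a guarded path with $qK$ ports, $g$ guards, bound $\Gamma$ and length $LR$. Its active cost is at most $\varepsilon\kappa$, and its total cost is at most $6qKR\kappa$.*

*Proof.* Let the reversal run from $X_0=-e$ to $X_R=e$. Let $X_t^\perp$ be the component of $X_t$ orthogonal to $e$. On $H\oplus(e^\perp\otimes E)$, keep the guards $G_iv$ and define ports
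$$
B_{\pi,a}(v,z)=(Q_a\otimes I)(e\otimes B_\pi v+z).
$$
Their norms are at most $\Gamma$.

Fix a step $k$. Write $B=B_{\pi_k}$, $u=u_k$, $\bar x=(x_{k-1}+x_k)/2$ and $d=(x_k-x_{k-1})/2$, so that $B\bar x=0$ and $Bd=u$. Replace this step by the points
$$
\xi_t=\big(\bar x+\langle X_t,e\rangle d,\ X_t^\perp\otimes u\big),\qquad0\le t\le R,
$$
which run from $(x_{k-1},0)$ to $(x_k,0)$. At substep $t$, use the port $(\pi_k,a_t)$ and the guards $S_k$.

We have $B_{\pi_k,a}\xi_t=Q_aX_t\otimes u$. Thus (6) holds with port value $\tilde u=\frac12\Delta\otimes u$, where $\Delta=X_t-X_{t-1}$. Since $Q_{a_t}\Delta=\Delta$,
$$
\langle\xi_t-\xi_{t-1},(v,z)\rangle-2\langle\tilde u,B_{\pi_k,a_t}(v,z)\rangle=\langle\Delta,e\rangle\big(\langle d,v\rangle-\langle u,Bv\rangle\big).
$$
By (7) for the original path, the right side has absolute value at most $\|\tilde u\|\sum_{i\in S_k}\|G_iv\|$. This proves (7) for the new path.

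The new active cost is $\varepsilon\kappa_{\rm act}$. At each $\xi_t$, the squared port values sum to at most
$$
K\Big(\sum_\pi\|B_\pi x_{k-1}\|^2+\sum_\pi\|B_\pi x_k\|^2+q\|u_k\|^2\Big).
$$
The total cost is therefore at most $(R+1)K(q+2)\kappa\le6qKR\kappa$. $\square$

Substitution multiplies the number of ports. The next lemma reduces it again. It stores a scaled copy of all port values at a movable address, and the address determines which value is read.

**Lemma 6 (Multiplexing).** *A guarded path with $q\le2^{p-1}$ yields one with $p+1$ ports, $g+2p$ guards, bound $6\cdot2^p\Gamma$, length at most $(2p+1)L$, and total cost at most*
$$
2\kappa_{\rm act}+3\kappa/\Gamma^2 .
$$

*Proof.* Put $\theta=2^{-p/2}/\Gamma$ and $Tv=\theta(B_\pi v)_\pi\in E^q$, so that $\|T\|^2\le\frac12$. The new space consists of the pairs $(v,z)$ with
$$
v\in H,\qquad z=(z_\sigma)_{\sigma\in\{0,1\}^p},\quad z_\sigma\in E^q,\qquad\sum_\sigma z_\sigma=Tv .
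$$
Give it the squared norm
$$
\|v\|^2-\|Tv\|^2+\sum_\sigma\|z_\sigma\|^2 .
$$
Let $J_\sigma v$ be the pair with $z_\sigma=Tv$ and all other entries of $z$ zero. Each $J_\sigma$ is a linear isometry.

Assign to the old ports distinct addresses $\sigma(\pi)$ whose first bit is $1$. Let $\phi_j$ permute the entries of $z$ by flipping bit $j$ of the address. The new ports are
$$
F_0(v,z)=\theta^{-1}\sum_\pi(z_{\sigma(\pi)})_\pi,\qquad F_j(v,z)=\tfrac12(z-\phi_jz)\quad(1\le j\le p).
$$
Keep the guards $G_iv$, and add the guards
$$
N_{j,\beta}(v,z)=6\cdot2^p\Gamma\,(z_\sigma)_{\sigma_j\ne\beta},\qquad1\le j\le p,\quad\beta\in\{0,1\}.
$$
We have $\|F_0\|\le\sqrt q/\theta$ and $\|F_j\|\le1$, and the old guards have norm at most $\sqrt2\,\Gamma$. So all norms are at most $6\cdot2^p\Gamma$.

Let $\sigma=\sigma(\pi_k)$. Replace step $k$ by three phases:

1. Pass from $J_0x_{k-1}$ to $J_\sigma x_{k-1}$ by single bit flips, flipping the first bit last.
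2. Take a *main step* to $J_\sigma x_k$.
3. Return to $J_0x_k$ by single bit flips, flipping the first bit first.

A flip of bit $j$ uses the port $F_j$ and no guards. It satisfies (6) and (7) because $\frac12(I-\phi_j)$ is an orthogonal projection on the $z$-coordinates.

The main step uses the port $F_0$, the guards $S_k$, and the $p$ guards $N_{j,\sigma_j}$. Since $F_0J_\sigma=B_{\pi_k}$, condition (6) holds with the same $u_k$. To check (7), fix $(v,z)$ and put $\rho=\sum_{\sigma'\ne\sigma}\|z_{\sigma'}\|$. Then $\|z_\sigma-Tv\|\le\rho$. With $\Delta=x_k-x_{k-1}$, we get
$$
\big|\langle J_\sigma\Delta,(v,z)\rangle-\langle\Delta,v\rangle\big|=|\langle T\Delta,z_\sigma-Tv\rangle|\le2\|u_k\|\rho
$$
and
$$
\|F_0(v,z)-B_{\pi_k}v\|\le2\rho/\theta .
$$
The left side of (7) therefore exceeds its old value by at most $6\|u_k\|\rho/\theta$. Every $\sigma'\ne\sigma$ differs from $\sigma$ in some bit, so Cauchy–Schwarz gives
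$$
6\rho/\theta\le\sum_j\|N_{j,\sigma_j}(v,z)\| .
$$
This proves (7).

Along the new path, $F_0$ vanishes except at the two ends of each main step. It contributes $2\kappa_{\rm act}$ to the total cost. Each $x_k$ gives rise to at most $2p+1$ new points, and at each of them every flip port has squared value $\|Tx_k\|^2/2$. The flip ports thus contribute at most $2p^2\theta^2\kappa\le3\kappa/\Gamma^2$. $\square$

The essential feature is that $\Gamma$ grows only by the factor $6\cdot2^p$, however large it already is. One large initial value of $\Gamma$ therefore pays for the address changes at every level of nesting.

**Proposition 1.** *There is an absolute integer $D\ge1$ with the following property. A reversal with at most $K$ reflections, where $K\ge2$, of length at most $R$ and cost $\varepsilon$, yields for every integer $s\ge1$ a reversal with*
$$
\text{at most }Ds\log K\text{ reflections},\qquad\text{length}\le(K^DR)^s,\qquad\text{cost}\le R^3(K^D\varepsilon)^s .
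$$

*Proof.* Put $p=2\lceil\log K\rceil+4$, so that $(p+1)K\le2^{p-1}$. Start with the path $1,-1$ in $\mathbb R$, with the identity as its only port and no guards. Its total cost is $2$. Assign it the bound
$$
\Gamma_0=5R\sqrt{(p+1)K}.
$$

Apply Lemma 5 followed by Lemma 6, and do this $s$ times. Each round starts with at most $p+1$ ports and with $\Gamma\ge\Gamma_0$. It multiplies the total cost by at most
$$
2\varepsilon+\frac{18(p+1)KR}{\Gamma_0^2}\le2\varepsilon+\frac1R\le3\varepsilon .
$$
The final path has $p+1$ ports, $2ps$ guards, length at most $((2p+1)R)^s$, bound $(6\cdot2^p)^s\Gamma_0$, and total cost at most $2(3\varepsilon)^s$.

By Lemma 3, it yields a turn on $O(s\log K)$ subspaces, of length at most $(K^{O(1)}R)^s$ and cost at most $R^2(K^{O(1)}\varepsilon)^s$. Here polynomial factors in $s$ are absorbed into $K^{O(s)}$. Lemma 2, with the same $s$, multiplies the cost by at most $sK^{O(1)}R$ and gives the result. $\square$

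### A.4. Long Turns on Few Subspaces

**Proposition 2.** *Put $\delta_K=40D\log K/K$. There is an absolute $K_0$ such that, for all $K\ge K_0$ and all real $L\ge2^{K^2}$, some reversal with at most $K$ reflections has length at most $L$ and cost at most $L^{-1+\delta_K}$.*

*Proof.* We use induction on $\lfloor\log L\rfloor$, for all $K\ge K_0$ simultaneously. Put
$$
s=\Big\lfloor\frac K{5D\log K}\Big\rfloor,\qquad R=\frac{L^{1/s}}{K^{5D}} .
$$
If $K_0$ is large, then $s\ge K/(10D\log K)$ and $2^K\le R\le\sqrt L$.

We claim that some reversal with at most $K^5$ reflections has length at most $R$ and cost at most $K^{29}R^{-1+\delta_{K^2}}$. If $R\ge2^{K^4}$, this follows from the induction hypothesis for $K^2$. Otherwise apply Lemma 4 with the largest $h$ for which its length bound is at most $R$. Then $h\le K^4$, there are $O(K^4)$ reflections, and the cost is $O(h^7/R)$. The claim again follows if $K_0$ is large.

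Apply Proposition 1 to this reversal, with $K^5$ in place of $K$. The result has at most $5Ds\log K\le K$ reflections and length at most $(K^{5D}R)^s=L$. Its cost, multiplied by $L$, is at most
$$
R^3\big(K^{10D+29}R^{\delta_{K^2}}\big)^s\le2^{8K}L^{3/s+\delta_{K^2}}\le L^{8/K+3/s+\delta_{K^2}} .
$$
The last exponent is at most $8/K+30D\log K/K+80D\log K/K^2$. This is at most $\delta_K$ if $K_0$ is large. $\square$

**Proposition 3.** *There is an absolute $c\in(0,1)$ such that, for all sufficiently large $L$, some turn on three subspaces has length at most $L$ and cost $L^{-c}$. The subspaces can be taken to be $H\oplus0$ and the graphs of two contractions $C_1,C_2:H\to E$. The turn starts and ends in $H\oplus0$, and every second projection is onto $H\oplus0$.*

*Proof.* Fix an absolute $K\ge K_0$ with $\delta_K\le1/2$. For every large integer $\ell$, Proposition 2 and Lemma 1 give a turn of length at most $\ell$ and cost $4\ell^{-1/2}$, on subspaces $V_1,\dots,V_K$ of a space $H_0$.

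Put $\Lambda=\ell^4$. On $H=H_0\oplus H_0^K$, define
$$
T_1(x,z)=\big(\Lambda^{1/2-j}(Q_jx-\Lambda z_j)\big)_{j=1}^K,\qquad T_2(x,z)=\big(\Lambda^{3/2+j-K}z_j\big)_{j=1}^K .
$$
The operator $M_a=\Lambda^{2a}T_1^TT_1+\Lambda^{2K-2a}T_2^TT_2$ has the quadratic form
$$
\sum_j\Big(\Lambda^{1+2(a-j)}\|Q_jx-\Lambda z_j\|^2+\Lambda^{1+2(j-a)}\|\Lambda z_j\|^2\Big). \tag{8}
$$
We claim that
$$
\|\exp(-M_a)(x,0)-(P_ax,0)\|=O(\Lambda^{-1/2})\,\|x\| . \tag{9}
$$

First let $x\in V_a$ be a unit vector. Take $z_j=Q_jx/\Lambda$ for $j<a$, and $z_j=0$ otherwise. Then $\|z\|\le\sqrt K/\Lambda$, and (8) is at most $K/\Lambda$. Since $(1-\exp(-\lambda))^2\le\lambda$ for $\lambda\ge0$, (9) follows in this case.

Next let $x\perp V_a$ be a unit vector. The term $j=a$ of (8) shows that
$$
\langle(x,0),v\rangle^2\le(2/\Lambda)\langle v,M_av\rangle\qquad\text{for all }v .
$$
Take $v=\exp(-M_a)v'$ with $\|v'\|=1$, and use $\lambda\exp(-2\lambda)\le1/2$. This gives $\|\exp(-M_a)(x,0)\|\le\Lambda^{-1/2}$. By linearity, (9) holds for all $x$.

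Now put $\mu=\Lambda^{2K}(\|T_1\|^2+\|T_2\|^2)$, $t=\lceil\Lambda\mu^2\rceil$ and $C_i=T_i/\sqrt t$. Projecting from $H\oplus0$ onto the graph of $C_i$ and back applies $(I+C_i^TC_i)^{-1}$. The three subspaces therefore realize
$$
U_a=(I+C_1^TC_1)^{-\Lambda^{2a}}\,(I+C_2^TC_2)^{-\Lambda^{2K-2a}} .
$$
Both $U_a$ and $\exp(-M_a/t)$ are contractions of the form $I-M_a/t+O(\mu^2/t^2)$. By telescoping,
$$
\|U_a^t-\exp(-M_a)\|=O(1/\Lambda).
$$

Replace every $P_a$ in the turn by $U_a^t$. By (9), the endpoint changes by $O(\ell\Lambda^{-1/2})=O(1/\ell)$. The result is a turn of cost $O(\ell^{-1/2})$. Since $K$ is fixed, its length is at most $\ell^{D'}$ for an absolute $D'$. Taking $\ell=\lfloor L^{1/D'}\rfloor$ and $c=1/(3D')$ finishes the proof. $\square$

### A.5. Proof of the Lower Bounds

*Proof of Theorem 1(ii).* Choose $C\ge80D$ so large that $1-C\log K/K\le c$ for $3\le K<K_0$. Propositions 2 and 3, together with Lemma 1, give the following statement.

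$(\ast)$ For $K\ge3$ and all sufficiently large $L$, there is a trimmed turn on $K$ subspaces, of length at most $L$ and cost $\varepsilon=L^{-\alpha_K}$.

Once $\varepsilon\le1/9$, the squared displacement of this turn is at least $2-\varepsilon-2\sqrt\varepsilon\ge1$. Hence $Z_K(L)\ge1/\varepsilon$. $\square$

*Proof of Theorem 2(ii).* By $(\ast)$, take a trimmed turn on $K-2$ subspaces that starts at $e$, has length $L\le l/3$, and has cost $\varepsilon\le3l^{-\alpha_{K-2}}$. Replacing each $V_a$ by the span of the points $y_k$ with $w_k=a$ does not change the orbit. We may thus assume that its space $H$ has dimension at most $L+1$.

Put $\eta=4\gamma_0\le1$. In $\mathbb R\oplus H$, use the $K-2$ subspaces $\mathbb R\oplus V_a$ and the two further subspaces
$$
V_{K-1}=\mathrm{span}\{(1,\eta e)\},\qquad V_K=\mathbb R\oplus e^\perp .
$$
Let $A_a$ be the projection onto the orthogonal complement of the $a$-th subspace, and let $b=0$.

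Suppose a unit vector is within $\delta$ of both $V_{K-1}$ and $V_K$. Comparing components along $(0,e)$ gives $(1-\delta)\eta/\sqrt2\le2\delta$, so $\delta\ge\eta/4$. Hence the solution is unique and $\gamma\ge\gamma_0$.

Let $W$ be the product of the projections in the turn, acting on $\mathbb R\oplus H$, and put $X=P_KWP_{K-1}$. Then
$$
\|X(1,\eta e)\|^2\ge1+\eta^2(1-2\varepsilon).
$$
So $X^TX$ has an eigenvalue at least $1-2\eta^2\varepsilon\ge1-96\gamma_0^2l^{-\alpha_{K-2}}$.

The matrix $X^TX$ is a product of $2L+3$ projections, ending with $P_{K-1}$. Repeat the last projection to make the length $l$. Any block not yet used can be made a copy of block $K-1$ and used in this padding. Repeat this order periodically, starting from the eigenvector. $\square$

*Proof of Corollary 1(ii).* Choose $K'$ with $(1+\eta)\alpha_{K'}>1$. For a large fixed $j_0$, statement $(\ast)$ gives trimmed turns on $K'$ subspaces of spaces $H_j$. They have lengths at most $(j+j_0)^{1+\eta}$ and summable costs $\varepsilon_j<1/4$. If a turn omits a subspace, replace that subspace by $H_j$ and use it once.

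Let turn $j$ start at $e_j$. Let $e_{j+1}$ be the normalized component of its endpoint orthogonal to $e_j$. As in [11, 13], glue the spaces $H_j$ along the orthonormal sequence $(e_j)$, keeping all other directions mutually orthogonal. Spaces whose indices have the same parity are then orthogonal.

For each $a\le K'$, take the closed direct sum of the $a$-th subspaces over even $j$, and also over odd $j$. Add the closed spans of the even-indexed and of the odd-indexed $e_j$. These last two subspaces are orthogonal, so the $2K'+2$ subspaces have trivial intersection and $\gamma\ge1/\sqrt2$.

Turn $j$, followed by the projection onto the span containing $e_{j+1}$, maps $e_j$ to $\lambda_je_{j+1}$ with $\lambda_j^2\ge1-2\varepsilon_j$. Two successive such stages form a window, and $\prod_j\lambda_j>0$. $\square$

*Proof of Theorem 3(ii).* Put $L=\lfloor l^{1/5}\rfloor$ and $\varepsilon=L^{-c}$. Take the turn of Proposition 3, and record its points $x_0=e,x_1,\dots$ in $H$. If step $k$ uses $C_a$, put $f_k=C_ax_k$. Then
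$$
d_k:=x_k-x_{k-1}=-C_a^Tf_k,\qquad\sum_k\|f_k\|^2\le\varepsilon,
$$
because $\|x_{k-1}\|^2-\|x_k\|^2\ge2\|f_k\|^2$. Stop at the first point $x'$ with $\langle x',e\rangle\le\sqrt\varepsilon$. Then $|\langle x',e\rangle|\le\sqrt\varepsilon$. Restrict $H$ to the span of the $x_k$, and $E$ to $C_1H+C_2H$. The displayed relations persist, and $n=\dim(H\oplus E)\le3(L+1)$.

*The system.* Put $\tau=1/L$. Agent $0$ is the centre of the star, and link $a$ joins it to agent $a$. Give each agent orthonormal rows and zero right-hand side, with null spaces
$$
V_0=H\oplus0,\qquad V_a=\mathrm{graph}(\tau C_a)\ \ (a=1,2),\qquad V_3=\mathrm{span}\{(e,0)\},\qquad V_4=V_3^\perp .
$$
The last two ensure that the solution is unique and that $\gamma\ge1/\sqrt2$. Let $\mathbf P=\mathrm{diag}(P_0,\dots,P_4)$, and let $\mathbf W_a$ be averaging over link $a$.

*A path for Lemma 1.* Consider stacked states of the form
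$$
z_0=(\xi_0,0),\quad z_a=P_a(\xi_a,0)\ \ (a=1,2),\quad z_3=(e,0),\quad z_4=(x'-\langle x',e\rangle e,\,0).
$$
A *transfer* of $(g,h)\in H\oplus E$ over link $a$ adds this vector to $z_0$, subtracts it from $z_a$, and then applies $\mathbf P$. These two moves are orthogonal to the ranges of $\mathbf W_a$ and $\mathbf P$, respectively. They contribute
$$
O\big(\|g\|^2+\|h\|^2+\|z_0-z_a\|^2\big)
$$
to $\chi$. For $a=1,2$, we have $(\tau C_a^Th,-h)\perp V_a$. The transfer therefore adds $g$ to $\xi_0$ and subtracts $g+\tau C_a^Th$ from $\xi_a$. Moreover,
$$
\|z_0-z_a\|\le\|\xi_0-\xi_a\|+\tau\|C_a\xi_a\| .
$$

Suppose that $\xi_0=\xi_1=\xi_2=x_{k-1}$ and that step $k$ uses $C_a$. Make $\tau^{-2}$ transfers of $(\frac32\tau^2d_k,\ 3\tau f_k)$ over link $a$. They keep $\xi_0=\xi_a$ and move both by $\frac32d_k$ in total. Throughout, $\|C_a\xi_a\|\le2\|f_k\|$, so they contribute $O(\|f_k\|^2)$ to $\chi$.

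Next transfer $(-d_k,0)$ over link $3-a$, and then $(d_k/2,0)$ over link $a$. This contributes $O(\|f_k\|^2+\tau^2)$ and leaves $\xi_0=\xi_1=\xi_2=x_k$.

Do this for every $k$. Add a zero transfer over link $3$ at the start and over link $4$ at the end. In total, $\chi=O(\varepsilon+L\tau^2)=O(\varepsilon)$, and the initial state has norm at least $1$. Let $a_1,\dots,a_J$ be the links used, so that $J=O(L^3)$. By Lemma 1, the matrix
$$
\mathbf X=\mathbf P\mathbf W_{a_J}\mathbf P\cdots\mathbf P\mathbf W_{a_1}\mathbf P
$$
satisfies $\|\mathbf X\|^2\ge1-O(\varepsilon)$.

*The schedule.* Since each agent's rows are orthonormal, the expected local update is
$$
\mathbf D=\mathrm{diag}\big(I-(r_i/m_i)Q_i\big).
$$
It satisfies $0\preceq\mathbf D\preceq I$ and $\|\mathbf D^u-\mathbf P\|\le\exp(-u/n)$. Take $u=\lceil n\ln(3JL)\rceil$.

A period begins with $u$ ticks without an active link. It then activates $a_1,\dots,a_J,a_J,\dots,a_1$, following each activation by $u-1$ ticks without an active link. This takes $O(L^4\log L)$ ticks, which is at most $l$ for large $l$. Insert further inactive ticks in the middle to make the period exactly $l$.

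By independence, the expected transition matrix of a period is
$$
\mathbf T=\mathbf D^u\mathbf W_{a_1}\mathbf D^u\cdots\mathbf W_{a_J}\mathbf D^{u'}\mathbf W_{a_J}\cdots\mathbf D^u\mathbf W_{a_1}\mathbf D^u
$$
for some $u'\ge u$. It is symmetric and positive semidefinite, and it is within $(2J+1)\exp(-u/n)\le1/L$ of $\mathbf X^T\mathbf X$. For large $l$, its top eigenvalue is therefore at least $1-O(L^{-c})\ge1-l^{-c/6}$.

Let $\mathbf y_0$ be a corresponding eigenvector. Jensen's inequality gives
$$
\mathbb E\|\mathbf y_{jl}\|\ge\|\mathbf T^j\mathbf y_0\|\ge(1-l^{-c/6})^j\,\|\mathbf y_0\| .\qquad\square
$$
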